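\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{Large sample properties of the determinantal Midzuno sampling scheme with many auxiliary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Selecting a sample with probability proportional to its Gram determinant extends Midzuno sampling to $p$ auxiliary variables, and makes the regression estimator unbiased. We give a variance estimator, a single weighted sum of squared residuals, which is exactly unbiased in every population when the sample size $n$ exceeds $p$. We prove that it is consistent and that the regression estimator is asymptotically normal, under moment conditions and a stability condition on the leverages, when $p/n$ and the sampling rate $n/N$ stay away from $1$. Stability holds almost surely for independent sub-Gaussian covariate vectors whose projections have bounded densities, if $\log N=O(n)$, so that $p$ may be proportional to $n$. For arbitrary covariates with leverages $O(p/N)$, it holds up to $p$ of order $n/\log n$, and a Poisson limit shows that this order cannot be improved.
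\end{abstract}

\section{Introduction} \label{sec:int}

\noindent \citet{mid:52} and \citet{sen:53} removed the bias of the ratio estimator by changing the way in which one unit of the sample is drawn. \citet{cha:18} proved that their scheme is asymptotically equivalent to simple random sampling, and concluded that it is of limited interest. With one auxiliary variable, the bias that it removes is indeed negligible. This is no longer so with $p$ auxiliary variables, when $p$ is large compared with the square root of the sample size $n$. \\

\noindent The scheme has a natural version for this case, in which the probability of a sample is proportional to the determinant of its Gram matrix. It goes back to \citet{sin:sri:80} and \citet{wyw:99}, and is known as volume sampling in numerical analysis and machine learning \citep{avr:bou:13}. Least squares is unbiased under this design \citep{der:war:18}, and \citet{rhe:byu:seo:26} give a sharp worst-case bound for its covariance. We are not aware of a central limit theorem or of a consistent variance estimator under this design when $p$ grows. \\

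\noindent Under the usual designs, the regression estimator with growing $p$ was studied by \citet{ta:20} and \citet{cha:gog:22}. Related results for simple random sampling come from randomized experiments. Up to logarithmic factors, \citet{lei:din:21} obtain asymptotic normality for $p=o(n^{1/2})$, and for $p=o(n^{2/3})$ after a bias correction. \citet{chi:mat:ots:23} and \citet{son:25} raise the exponent by further corrections. \citet{lu:yan:wan:23} reach $p$ proportional to $n$ without any condition on the leverages, but with a different estimator, which uses the population Gram matrix and is not calibrated. For $p$ proportional to $n$, \citet{eus:dag:haz:25} show that the standard variance estimators are biased. \citet{bou:dag:26} prove that a leave-one-out version is asymptotically unbiased under a linear model, with Gaussian covariates and Bernoulli sampling. They point out that their analysis takes for granted that the design bias of the point estimator is negligible. \\

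\noindent We show that the determinantal scheme gives valid confidence intervals for the ordinary regression estimator, with no bias correction and no model for the variable of interest. An exact identity between the samples of sizes $n-1$ and $n$ provides an unbiased variance estimator for every population. Under moment conditions and a stability condition on the leverages, it also provides the consistency of this estimator and a central limit theorem. We verify the stability condition for $p\le \gamma n$, with any $\gamma<1$, for a class of sub-Gaussian covariates with bounded densities. We also verify it for all covariates with leverages $O(p/N)$ when $p$ is at most a small multiple of $n/\log n$, and we prove that this order is sharp. \\

\noindent Section \ref{sec:not} sets out the design and the assumptions, and Section \ref{sec:cou} the coupling and the identity. The main results are stated in Section \ref{sec:ie}. Section \ref{sec:ex} locates their limits by means of two populations, and Section \ref{sec:conc} lists open questions. All proofs follow in the Supplementary Material.

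\section{Notation and assumptions} \label{sec:not}

\noindent Each unit $k$ of a population $U$ of size $N$ carries a value $y_k$ and a known vector $x_k\in\mathbb{R}^p$. These are fixed, and the only randomness is that of the sample. For $S\subset U$ we write $A_S=\sum_{k\in S}x_kx_k^\top$, and we suppose that $A_U$ is invertible. The parameter is
\begin{equation}
\theta=\sum_{k\in U}a_ky_k \quad\textrm{with}\quad a_k=\lambda^\top x_k,
\end{equation}
for some given vector $\lambda$. If $x_k$ contains an intercept, $a_k=1$ gives the total of $y$. Other choices give the population regression coefficients.

\subsection{Regression estimation}

\noindent Let $t=\sum_{k\in U}a_kx_k$. When $A_S$ is invertible, we put $\beta(S)=A_S^{-1}\sum_{k\in S}x_ky_k$ and
\begin{equation}
w_k=t^\top A_S^{-1}x_k,\qquad r_k=y_k-x_k^\top\beta(S),\qquad h_{kl}=x_k^\top A_S^{-1}x_l,\qquad h_k=h_{kk}.
\end{equation}
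These are the calibration weights, the residuals and the leverages. We write $w_k(S)$, and so on, when the set needs to be specified. The regression estimator is
\begin{equation}
\hat\theta(S)=t^\top\beta(S)=\sum_{k\in S}w_ky_k .
\end{equation}
For the whole population we have $\hat\theta(U)=\theta$ and $w_k(U)=a_k$, and we write $e_k=r_k(U)$ and $\ell_k=h_k(U)$. Simple random sampling of size $n$ in $U$ is denoted by $SI(n;U)$.

\subsection{Determinantal Midzuno sampling}

\noindent For $p\le s\le N$, the design $DM(s)$ gives to a set $S$ of size $s$ the probability
\begin{equation} \label{eq:design}
P_s(S)=\binom{N-p}{s-p}^{-1}\frac{\det A_S}{\det A_U}.
\end{equation}
We write $S_s$ for such a sample. The survey uses $S_n$ with $n>p$, and $\hat\theta=\hat\theta(S_n)$. The sample is obtained by drawing $S_p$, and completing it by $SI(n-p;U\setminus S_p)$ (see Proposition \ref{prop:cou}). Since $\Pr(k\notin S_p)=\det A_{U\setminus k}/\det A_U=1-\ell_k$, the inclusion probabilities are
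\begin{equation} \label{eq:pi}
\pi_k=\frac{n-p}{N-p}+\ell_k\,\frac{N-n}{N-p}.
\end{equation}
Take $p=1$, $x_k=a_k=\sqrt{u_k}$ and $y_k=v_k/\sqrt{u_k}$ for some size measure $u_k>0$. Then $DM(n)$ is Midzuno sampling with probabilities proportional to $u_k$, and $\hat\theta$ is the ratio estimator of the total of $v$.

\subsection{Assumptions}

\noindent For the asymptotic results, we consider a sequence of populations with $n\to\infty$, such that $p\le\gamma n$ and $n\le fN$ for some constants $\gamma<1$ and $f<1$. The sampling rate may tend to $0$. The largest leave-one-out leverage of a set $S$ is
\[
\Lambda(S)=\max_{k\in U}\;x_k^\top A_{S\setminus k}^{-1}\,x_k ,
\]
with $\Lambda(S)=\infty$ if one of these matrices is singular. Given a constant $K$, a set $S$ of size $s$ is called \emph{stable} if $\Lambda(S)\le Kn/s$. Our assumptions are:
\begin{itemize}
\item[H1:] For some constant $K$, $\ \zeta_n:=\sum_{s=n-1}^N\Pr(S_s\textrm{ is not stable})=O(n^{-6})$.
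\item[H2:] For some constants $M$ and $q\ge4$, $\ \max_{k\in U}|a_k|\le M$ and $N^{-1}\sum_{k\in U}|e_k|^q\le M$.
\item[H3:] For some constant $m>0$, $\ N^{-1}\sum_{k\in U}a_k^2e_k^2\ge m$.
\end{itemize}
Assumption (H1) involves the auxiliary variables only, and does not require the leverages to be small. Sufficient conditions are given in Theorem \ref{theo:stab}.

\section{Coupling procedure} \label{sec:cou}

\noindent Once $p$ is large, simple random sampling is no longer a suitable reference. Algorithm \ref{algo} couples the design with itself at all sample sizes instead. Proposition \ref{prop:cou} is known \citep{der:war:18,der:war:hsu:22}, and its short proof is included for completeness.

\begin{algorithm}[t]
\begin{enumerate}
\item Draw a set $S_p$ of $p$ units, with probability $\det A_{S_p}/\det A_U$.
\item For $s=p+1,\ldots,N$, obtain $S_s$ by adding to $S_{s-1}$ one unit drawn uniformly in $U\setminus S_{s-1}$.
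\end{enumerate}
\caption{Coupling of the $DM$ samples of all sizes} \label{algo}
\end{algorithm}

\begin{prop} \label{prop:cou}
In Algorithm \ref{algo}, $S_s$ follows $DM(s)$. The sequence $S_N,\ldots,S_p$ is a Markov chain, in which the unit $k\in S_s$ is deleted with probability $\{1-h_k(S_s)\}/(s-p)$. Along this chain $\beta(S_s)$ is a martingale, so that $E(\hat\theta)=\theta$.
\end{prop}

\noindent The pair $(S_{n-1},S_n)$ can thus be read in two directions. Comparing them gives the identity on which our results rest.

\begin{prop} \label{prop:id}
Let $p<n\le N$ and $\tau=(N-n+1)/(n-p)$. For any real functions $\varphi$ and $\psi$ of a subset of $U$,
\begin{equation} \label{eq:id}
E\left[\{\hat\theta(S_{n-1})-\theta\}\,\varphi(S_{n-1})\right]
=\tau\,E\left[\sum_{k\in S_n}a_kr_k\,\{\psi(S_n)-\varphi(S_n\setminus k)\}\right],
\end{equation}
where $r_k=r_k(S_n)$, and where the terms with $h_k(S_n)=1$ are zero.
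\end{prop}

\noindent The term $\psi$ is arbitrary because $\sum_{k\in S_n}a_kr_k=0$. This cancellation is due to the design. Under simple random sampling, the same computation leads to the leave-one-out residuals $r_k/(1-h_k)$, for which it fails. Equation (\ref{eq:id}) defines a Stein coupling in the sense of \citet{che:rol:10}.

\section{Interval estimation} \label{sec:ie}

\noindent We propose the variance estimator
\begin{equation} \label{eq:vhat}
\hat V=\frac{1}{n-p}\sum_{k\in S_n}w_k\left\{(N-n+1)\,a_k-w_k\right\}\frac{r_k^2}{1-h_k},
\end{equation}
where a term with $h_k=1$ is read as zero.

\begin{theo} \label{theo:unb}
For any population with $A_U$ invertible, and any $p<n\le N$, we have $E(\hat V)=V(\hat\theta)$.
\end{theo}

\noindent For $x_k=a_k=1$, equation (\ref{eq:vhat}) is the classical estimator $N(N-n)s_y^2/n$. In general, it resembles the weighted residual estimator of \citet{sar:swe:wre:89}, but its leading term contains the calibration weight once and not twice. Other unbiased estimators are known for Midzuno's strategy \citep[e.g.,][]{rao:vij:77}. The point of (\ref{eq:vhat}) is that it remains consistent in high dimension. It may be negative, in which case the studentized statistic below is given any value.

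\begin{theo} \label{theo:clt}
Assume (H1)--(H3). Fix $0<\epsilon<1/q$, and let $\delta_n=n^{-1/2+1/q+\epsilon}$. Then $V(\hat\theta)$ is of exact order $N^2/n$, and
\begin{eqnarray}
E\left|\hat V/V(\hat\theta)-1\right| &=& O(\delta_n), \label{eq:cons}\\
\sup_{g}\left|E\,g\left[\{V(\hat\theta)\}^{-1/2}(\hat\theta-\theta)\right]-E\,g(\cN)\right| &=& O(\delta_n), \label{eq:wass}\\
\sup_{z\in\mathbb{R}}\left|\Pr\left\{\hat V^{-1/2}(\hat\theta-\theta)\le z\right\}-\Pr(\cN\le z)\right| &=& O(\delta_n^{1/2}), \label{eq:stud}
\end{eqnarray}
where $\cN$ is standard normal and $g$ ranges over the $1$-Lipschitz functions.
\end{theo}

\noindent The usual normal interval built on $\hat\theta$ and $\hat V$ therefore attains its nominal level asymptotically. The proof does not linearize $\hat\theta$. Following the strategy of \citet{cha:08}, it combines a Stein identity, here (\ref{eq:id}), with an inequality of Efron--Stein type. We now turn to assumption (H1).

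\begin{theo} \label{theo:stab}
\begin{itemize}
\item[(a)] Assumption (H1) holds for any auxiliary variables such that
\begin{equation} \label{eq:lev}
N\max_{k\in U}\ell_k\le\frac{n}{100\log n}.
\end{equation}
\item[(b)] Let $x_k=(1,z_k^\top)^\top$, where the $z_k\in\mathbb{R}^{p-1}$ are independent copies of a centered vector $z$ with identity covariance. Suppose that, for some constant $L$ and all unit vectors $v$, the variable $v^\top z$ has a density bounded by $L$ and satisfies $E\exp(c\,v^\top z)\le\exp(L^2c^2/2)$ for all real $c$. If $p\le\gamma n$ for some $\gamma<1$ and $\log N\le Ln$, then (H1) holds for almost every sequence of populations.
\end{itemize}
\end{theo}

\noindent If the leverages are $O(p/N)$, part (a) allows $p$ to be a small multiple of $n/\log n$. Part (b) covers Gaussian vectors, and their scale mixtures with a scale bounded away from $0$ and $\infty$. Any covariance matrix is allowed, since (H1) is invariant under invertible linear maps. The inference is conditional on the $z_k$'s, and $y$ may depend on them in any way compatible with (H2) and (H3).

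\begin{prop} \label{prop:eff}
Assume (H1)--(H3) and $p/n\to0$. Then
\begin{equation}
V(\hat\theta)=\{1+o(1)\}\,\frac{N-n}{n}\sum_{k\in U}a_k^2e_k^2 .
\end{equation}
\end{prop}

\noindent This is the asymptotic variance, under $SI(n;U)$, of the difference estimator that would use the unknown $\beta(U)$. In this range, estimating $p$ coefficients has no first-order cost.

\section{Two limiting cases} \label{sec:ex}

\noindent We first show that the equivalence with simple random sampling can fail as soon as $p/\sqrt n\to\infty$. The mechanism is the classical accumulation of bias in the separate ratio estimator \citep[Chapter 6]{coc:77}. Divide $U$ into $p$ classes of even size $d$, and let $n=N/2$. In each class, $u_k=1$ for half of the units and $u_k=2$ for the others. For $k$ in class $j$, the $j$-th component of $x_k$ is $\sqrt{u_k}$ and the others are $0$. Let $a_k=\sqrt{u_k}$ and $y_k=1/\sqrt{u_k}$.

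\begin{prop} \label{prop:si}
Suppose that $p/\sqrt n\to\infty$ and $p\le n/(150\log n)$. Then this population satisfies (H1)--(H3), and Theorem \ref{theo:clt} applies under $DM(n)$ with $V(\hat\theta)$ of order $n$. If $S$ is selected by $SI(n;U)$ instead, then $n^{-1/2}\{\hat\theta(S)-\theta\}\to+\infty$ in probability.
\end{prop}

\noindent We next show that the logarithm in (\ref{eq:lev}) is needed. For an integer $d$, let $G=2^d$ and $J=4^d$. The population is made of $G$ groups. Each group has $J$ blocks of $d$ units, and a core of $Jd$ units. There is one auxiliary variable per block. It equals $1$ in this block, $1/J$ in the core of the same group, and $0$ elsewhere. Thus $p=GJ$ and $N=2dp$. The variables add up to $1$, so that we may take $a_k=1$. Let $y_k=-1$ in the blocks, $y_k=1$ in the cores, and $n=(N+p)/2$.

\begin{theo} \label{theo:poi}
In this population, $|e_k|=1$ for all $k$, and $N\max_k\ell_k\le2p\le5n/\log n$ for large $d$. Under $DM(n)$, as $d\to\infty$,
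\begin{equation}
\frac{G}{N}\,(\hat\theta-\theta)\longrightarrow\mathcal{P}-\frac12\quad\textrm{in distribution},
\end{equation}
where $\mathcal{P}$ is a Poisson variable with mean $1/2$.
\end{theo}

\noindent Here (H2) and (H3) hold. Yet no normalization makes $\hat\theta$ asymptotically normal, and the error is of order $N/G$, which is much larger than $N/\sqrt n$. For arbitrary auxiliary variables, condition (\ref{eq:lev}) is thus optimal up to the constant. Some restriction on the covariates, as in Theorem \ref{theo:stab}(b), is needed to go beyond it.

\section{Conclusion} \label{sec:conc}

\noindent Midzuno's device becomes useful when the auxiliary variables are numerous. Changing the way in which $p$ units are drawn gives a calibrated estimator and a variance estimator that are both exactly unbiased. Under (H1)--(H3), it also gives valid confidence intervals, in a range where simple random sampling may fail. \\

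\noindent The exact constant in (\ref{eq:lev}) is unknown, and we do not claim that the rates in Theorem \ref{theo:clt} are optimal. Assumption (H1) excludes populations in which a sampled unit is likely to have leverage $1$, as happens with very small post-strata, although Theorem \ref{theo:unb} still applies to them. The behaviour of the intervals in small samples, and the completion of $S_p$ by an unequal probability design, remain to be studied.

\begin{thebibliography}{99}
\small

\bibitem[Anari et~al., 2019]{ana:19}
Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. \emph{Proc. 51st ACM Symposium on Theory of Computing}.

\bibitem[Avron and Boutsidis, 2013]{avr:bou:13}
Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.}, 34:1464--1499.

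\bibitem[Bouhadra and Dagdoug, 2026]{bou:dag:26}
Bouhadra, K. and Dagdoug, M. (2026). High-dimensional variance estimation for the generalized regression estimator. arXiv:2607.05570.

\bibitem[Br\"and\'en and Huh, 2020]{bra:huh:20}
Br\"and\'en, P. and Huh, J. (2020). Lorentzian polynomials. \emph{Ann. of Math.}, 192:821--891.

\bibitem[Chatterjee, 2008]{cha:08}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.}, 36:1584--1610.

\bibitem[Chauvet, 2018]{cha:18}
Chauvet, G. (2018). Large sample properties of the Midzuno sampling scheme with probabilities proportional to size. arXiv preprint.

\bibitem[Chauvet and Goga, 2022]{cha:gog:22}
Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \emph{J. Statist. Plann. Inference}, 217:177--187.

\bibitem[Chen et~al., 2011]{che:gol:sha:11}
Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

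\bibitem[Chen and R\"ollin, 2010]{che:rol:10}
Chen, L. H. Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

\bibitem[Chiang et~al., 2023]{chi:mat:ots:23}
Chiang, H. D., Matsushita, Y., and Otsu, T. (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.

\bibitem[Cochran, 1977]{coc:77}
Cochran, W. G. (1977). \emph{Sampling Techniques}, 3rd edition. Wiley.

\bibitem[Derezi\'nski and Warmuth, 2018]{der:war:18}
Derezi\'nski, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19.

\bibitem[Derezi\'nski et~al., 2022]{der:war:hsu:22}
Derezi\'nski, M., Warmuth, M. K., and Hsu, D. (2022). Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.}, 23.

\bibitem[Eustache et~al., 2025]{eus:dag:haz:25}
Eustache, E., Dagdoug, M., and Haziza, D. (2025). On high-dimensional variance estimation in survey sampling. \emph{Scand. J. Statist.}, 52:924--959.

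\bibitem[Lei and Ding, 2021]{lei:din:21}
Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika}, 108:815--828.

\bibitem[Li et~al., 2017]{li:jeg:sra:17}
Li, C., Jegelka, S., and Sra, S. (2017). Polynomial time algorithms for dual volume sampling. \emph{Advances in Neural Information Processing Systems}, 30.

\bibitem[Lu et~al., 2023]{lu:yan:wan:23}
Lu, X., Yang, F., and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

\bibitem[Midzuno, 1952]{mid:52}
Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. \emph{Ann. Inst. Statist. Math.}, 3:99--107.

\bibitem[Rao and Vijayan, 1977]{rao:vij:77}
Rao, J. N. K. and Vijayan, K. (1977). On estimating the variance in sampling with probability proportional to aggregate size. \emph{J. Amer. Statist. Assoc.}, 72:579--584.

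\bibitem[Rhee et~al., 2026]{rhe:byu:seo:26}
Rhee, K., Byun, H., and Seo, J. (2026). Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877.

\bibitem[S\"arndal et~al., 1989]{sar:swe:wre:89}
S\"arndal, C.-E., Swensson, B., and Wretman, J. H. (1989). The weighted residual technique for estimating the variance of the general regression estimator of the finite population total. \emph{Biometrika}, 76:527--537.

\bibitem[Sen, 1953]{sen:53}
Sen, A. R. (1953). On the estimate of the variance in sampling with varying probabilities. \emph{J. Indian Soc. Agric. Statist.}, 5:119--127.

\bibitem[Singh and Srivastava, 1980]{sin:sri:80}
Singh, P. and Srivastava, A. K. (1980). Sampling schemes providing unbiased regression estimators. \emph{Biometrika}, 67:205--209.

\bibitem[Song, 2025]{son:25}
Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

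\bibitem[Ta et~al., 2020]{ta:20}
Ta, T., Shao, J., Li, Q., and Wang, L. (2020). Generalized regression estimators with high-dimensional covariates. \emph{Statist. Sinica}, 30:1135--1154.

\bibitem[Tropp, 2011]{tro:11}
Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.}, 3:115--126.

\bibitem[Vershynin, 2018]{ver:18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wywia{\l}, 1999]{wyw:99}
Wywia{\l}, J. (1999). Generalization of Singh and Srivastava's schemes providing unbiased regression estimators. \emph{Statistics in Transition}, 4.

\end{thebibliography}

\newpage
\appendix

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\noindent For a set $S$ with $A_S$ invertible, $r$, $w$, $e_S$ and $a_S$ denote vectors indexed by $S$. The norms are $\|\cdot\|_\nu$, with $\|\cdot\|=\|\cdot\|_2$. The matrix $H=(h_{kl})_{k,l\in S}$ is an orthogonal projection of rank $p$, so that $\sum_{l\in S}h_{kl}^2=h_k\le1$ for $k\in S$. We have $Hw=w$, $Ha_S=a_S$ and $r=(I-H)e_S$. Hence
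\begin{equation} \label{eq:basic}
\sum_{k\in S}a_kr_k=0,\qquad \|r\|\le\|e_S\|,\qquad r_k^2\le(1-h_k)\|r\|^2\quad(k\in S).
\end{equation}
For $k\in S$, let $b_k=1/(1-h_k)$ if $h_k<1$. If $h_k=1$, then $r_k=0$ and we let $b_k=0$. We put $\Delta_k=b_kw_kr_k$. For $j\in S$ we have $\det A_{S\setminus j}=(1-h_j)\det A_S$. If $h_j<1$, the Sherman--Morrison formula gives $\beta(S\setminus j)=\beta(S)-b_jr_jA_S^{-1}x_j$ and
\begin{equation} \label{eq:del}
\begin{aligned}
r_k(S\setminus j)&=r_k+b_jh_{kj}r_j, &\qquad w_k(S\setminus j)&=w_k+b_jh_{kj}w_j,\\
h_k(S\setminus j)&=h_k+b_jh_{kj}^2, &\qquad \hat\theta(S\setminus j)&=\hat\theta(S)-\Delta_j.
\end{aligned}
\end{equation}
In particular $r_j(S\setminus j)=b_jr_j$. We write $Z_s=\hat\theta(S_s)-\theta$, and $\hat V=\hat V_1-\hat V_2$ with
\begin{equation}
\hat V_1=\tau\sum_{k\in S_n}a_kw_kb_kr_k^2,\qquad \hat V_2=\frac1{n-p}\sum_{k\in S_n}w_k^2b_kr_k^2 .
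\end{equation}

\section{Proofs of Propositions \ref{prop:cou} and \ref{prop:id} and of Theorem \ref{theo:unb}}

\begin{proof}[Proof of Proposition \ref{prop:cou}]
By the Cauchy--Binet formula, $P_p$ is a probability. Suppose that $S_{s-1}$ follows $P_{s-1}$. For a set $S$ of size $s$ with $A_S$ invertible, and $k\in S$,
\[
\Pr(S_{s-1}=S\setminus k,\ S_s=S)=\frac{P_{s-1}(S\setminus k)}{N-s+1}=P_s(S)\,\frac{1-h_k}{s-p}.
\]
Since $\sum_{k\in S}(1-h_k)=s-p$, this shows that $S_s$ follows $P_s$, and gives the deletion probabilities. The time reversal of a Markov chain is a Markov chain. Finally, the conditional mean of $\beta(S_s)-\beta(S_{s-1})$ given $S_s=S$ is $(s-p)^{-1}A_S^{-1}\sum_{j\in S}x_jr_j=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
By the definition of $t$ and by (\ref{eq:basic}),
\[
Z_{n-1}=-\sum_{k\in U}a_kr_k(S_{n-1})=-\sum_{k\notin S_{n-1}}a_kr_k(S_{n-1}).
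\]
Let $\kappa$ be the unit added at step $n$. Given $S_{n-1}$, it is uniform outside $S_{n-1}$, so that
\[
E\{Z_{n-1}\varphi(S_{n-1})\}=-(N-n+1)\,E\{a_\kappa r_\kappa(S_{n-1})\varphi(S_{n-1})\}.
\]
Given $S_n$, we have $\kappa=k$ with probability $(1-h_k)/(n-p)$, and then $r_\kappa(S_{n-1})=r_k/(1-h_k)$. The right-hand side is therefore $-\tau E\{\sum_{k\in S_n}a_kr_k\varphi(S_n\setminus k)\}$. By (\ref{eq:basic}), the term in $\psi$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:unb}]
Taking $\varphi=\psi=\hat\theta(\cdot)-\theta$ in (\ref{eq:id}) and using (\ref{eq:del}), we get $E(Z_{n-1}^2)=E(\hat V_1)$. By Proposition \ref{prop:cou},
\begin{equation} \label{eq:v2}
E(\hat V_2)=E\sum_{k\in S_n}\frac{1-h_k}{n-p}\Delta_k^2=E(Z_{n-1}-Z_n)^2=E(Z_{n-1}^2)-E(Z_n^2).
\end{equation}
Subtracting gives the result.
\end{proof}

\section{Preliminary lemmas}

\begin{lem} \label{lem:es}
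For any real function $F$ of a subset of $U$,
\[
V\{F(S_n)\}\le E\sum_{j\in S_n}\{F(S_n)-F(S_n\setminus j)\}^2 .
\]
\end{lem}

\begin{proof}
The law $P_n$ is strongly Rayleigh \citep{li:jeg:sra:17}. Its generating polynomial is thus homogeneous and real stable, hence strongly log-concave \citep[see][]{bra:huh:20}. Consider the chain that deletes a uniformly chosen unit $i$ from $S_n$, and then draws a new sample from $P_n$ conditioned on containing $S_n\setminus i$. For a strongly log-concave law on sets of size $n$, this chain has spectral gap at least $1/n$ \citep[Theorem 1.1]{ana:19}. Its Dirichlet form is $E[V\{F(S_n)\mid S_n\setminus i\}]$, which is at most $E\{F(S_n)-F(S_n\setminus i)\}^2$. Averaging over $i$ gives the result.
\end{proof}

\noindent From here to the end of Section \ref{app:eff}, we assume (H1)--(H3), $n$ is large, and $C$ denotes constants that do not depend on $n$. Note that $\tau$ is of exact order $N/n$.

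Let $S$ be stable, of size $s\ge n-1$. For $k\in S$ we have $x_k^\top A_{S\setminus k}^{-1}x_k=h_k/(1-h_k)$, and for all $k\in U$ we have $x_k^\top A_S^{-1}x_k\le\Lambda(S)$. Hence, for $k\in S$,
\begin{equation} \label{eq:stab}
h_k\le \frac{Kn}{s},\qquad 1\le b_k\le1+2K,\qquad \|w\|^2=t^\top A_S^{-1}t\le M^2N^2\Lambda(S)\le CN^2 .
\end{equation}
Since $\zeta_n<1$, the set $U=S_N$ is stable, and $\ell_k\le Kn/N$. By (\ref{eq:pi}), the inclusion probabilities in $S_n$ and in $S_{n+1}$ are at most $Cn/N$. It follows that
\begin{equation} \label{eq:e4}
E\|e_{S_s}\|^4\le s\,E\sum_{k\in S_s}e_k^4\le Cn^2\qquad\textrm{for }s=n,n+1 .
\end{equation}
Let $\cA_s$ be the event that $S_s,\ldots,S_N$ are all stable, let $\cA=\cA_n$, and let $\omega_k=nw_k/N$. Unless stated otherwise, $r$, $w$ and $\omega$ refer to $S_n$.

\begin{lem} \label{lem:mom}
We have $E(\ind_\cA\|r\|_\nu^\nu)=O(n)$ for $2\le\nu\le q$, and $E(\ind_\cA\|\omega\|_\nu^\nu)=O(n)$ for any fixed $\nu\ge2$.
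\end{lem}

\begin{proof}
Let $S$ be stable, of size $s>n$. Let $u$ stand for $r(S)$ or $w(S)$, so that $Hu=\eta u$ with $\eta=0$ or $\eta=1$ respectively. By Proposition \ref{prop:cou} and (\ref{eq:del}),
\[
E\{\|u(S_{s-1})\|_\nu^\nu\mid S_s=S\}=\sum_{j\in S}\frac{1-h_j}{s-p}\sum_{k\in S\setminus j}|u_k+b_jh_{kj}u_j|^\nu .
\]
We apply the inequality $|x+y|^\nu\le|x|^\nu+\nu|x|^{\nu-2}xy+C(|x|^{\nu-2}y^2+|y|^\nu)$. Since $\sum_{j\ne k}h_{kj}u_j=(\eta-h_k)u_k$, the first two terms contribute
\[
\sum_{k\in S}|u_k|^\nu\left\{1-\frac{1-h_k}{s-p}+\frac{\nu(\eta-h_k)}{s-p}\right\}\le\left(1+\frac{\nu\eta-1}{s-p}\right)\|u\|_\nu^\nu .
\]
By (\ref{eq:stab}), Young's inequality and $|h_{kj}|\le1$, the last term contributes at most
\[
\frac{C}{s-p}\sum_{j,k\in S}h_{kj}^2(|u_k|^\nu+|u_j|^\nu)\le\frac{Cn}{s(s-p)}\|u\|_\nu^\nu .
\]
By the Markov property, $m_s=E\{\ind_{\cA_s}\|u(S_s)\|_\nu^\nu\}$ therefore satisfies
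\[
m_{s-1}\le m_s\exp\left\{\frac{\nu\eta-1}{s-p}+\frac{Cn}{s(s-p)}\right\}.
\]
As $p\le\gamma n$, we have $\sum_{s=n+1}^N(s-p)^{-1}=\log(N/n)+O(1)$ and $\sum_{s>n}n/\{s(s-p)\}=O(1)$. Thus $m_n\le C(N/n)^{\nu\eta-1}m_N$. Finally $m_N=O(N)$ by (H2), since $r_k(U)=e_k$ and $w_k(U)=a_k$.
\end{proof}

\noindent Let $\cD_s$ be the event that $S_s\setminus j$ is not stable for some $j\in S_s$. We define
\[
\cG=\cA\cap\cD_n^c\cap\{\|\omega\|_\infty\le n^\epsilon\},\qquad \hat V_1^*=\tau\sum_{k\in S_n}|a_kw_k|\,b_kr_k^2 .
\]

\begin{lem} \label{lem:bad}
We have $\Pr(\cG^c)=O(n^{-5})$, and $E\{\ind_{\cG^c}(\hat V_1^*+n\hat V_2)\}=O(N^2n^{-3/2})$.
\end{lem}

\begin{proof}
From a stable set of size $s\in\{n,n+1\}$, each unit is deleted with probability at least $1/(Cn)$, by (\ref{eq:stab}). Hence
\begin{equation} \label{eq:D}
\Pr(\cD_s)\le\Pr(S_s\textrm{ not stable})+Cn\Pr(S_{s-1}\textrm{ not stable})=O(n^{-5}).
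\end{equation}
Also $\Pr(\cA^c)\le\zeta_n$, and Lemma \ref{lem:mom} with $\nu=6/\epsilon$ gives $\Pr(\cA\cap\{\|\omega\|_\infty>n^\epsilon\})=O(n^{-5})$. This proves the first claim.

By (\ref{eq:basic}), $b_kr_k^2\le\|e_{S_n}\|^2$. Since $\tau\sum_{k\in S_n}|a_kw_k|\le CNn^{-1/2}\|w\|$, we get
\[
\hat V_1^*+n\hat V_2\le C\|e_{S_n}\|^2(N^2+\|w\|^2).
\]
By (\ref{eq:e4}) and the Cauchy--Schwarz inequality, $E(\ind_{\cG^c}\|e_{S_n}\|^2)=O(n^{-3/2})$. In view of (\ref{eq:stab}), it remains to bound the mean of $\|e_{S_n}\|^2\|w\|^2$ on the event that $S_n$ is not stable, which is contained in $\cG^c$. For a set $S$ of size $n$,
\[
\|w\|^2\le M^2N\sum_{k\in U}x_k^\top A_S^{-1}x_k=M^2N\Big(p+\sum_{k\notin S}x_k^\top A_S^{-1}x_k\Big).
\]
The term in $p$ is at most $M^2N^2$, and is handled as above. For $k\notin S$, we have $\det A_{S\cup k}=(1+x_k^\top A_S^{-1}x_k)\det A_S$, so that
\[
P_n(S)\,x_k^\top A_S^{-1}x_k\le\frac{N-n}{n+1-p}\,P_{n+1}(S\cup k).
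\]
We multiply by $\|e_S\|^2\le\|e_{S\cup k}\|^2$, and sum over the sets $S$ that are not stable and over $k\notin S$. Each set of size $n+1$ appears at most $n+1$ times, and only if it realizes $\cD_{n+1}$. The sum is thus at most $CN\,E(\ind_{\cD_{n+1}}\|e_{S_{n+1}}\|^2)$, which is $O(Nn^{-3/2})$ by (\ref{eq:e4}) and (\ref{eq:D}).
\end{proof}

\section{Proof of Theorem \ref{theo:clt}}

\noindent We write $\sigma^2=V(\hat\theta)$. \\

\noindent\emph{Step 1: order of the variance.} Given $k\notin S_n$, the sample follows the determinantal design in $U\setminus k$. By Proposition \ref{prop:cou} applied to this population, and by (\ref{eq:del}), $E(Z_n\mid k\notin S_n)=-a_ke_k/(1-\ell_k)$; this identity also appears in \citet{rhe:byu:seo:26}. With (\ref{eq:pi}), it gives $E(Z_n\ind_{k\in S_n})=a_ke_k(N-n)/(N-p)$. For $T=\sum_{k\in S_n}a_ke_k$, we thus have $\mathrm{Cov}(Z_n,T)\ge(1-f)mN$. Lemma \ref{lem:es} gives $V(T)\le\sum_{k\in U}\pi_ka_k^2e_k^2\le Cn$. Hence $\sigma^2\ge N^2/(Cn)$.

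Conversely, $\hat V_1^*\le C(N/n)^2\|\omega\|\,\|r\|_4^2$ on $\cG$. By Theorem \ref{theo:unb} and Lemmas \ref{lem:mom} and \ref{lem:bad}, $\sigma^2\le E(\hat V_1^*)=O(N^2/n)$. Similarly, $\hat V_2\le Cn^{-1}(N/n)^2n^{2\epsilon}\|r\|^2$ on $\cG$, and the same lemmas give
\begin{equation} \label{eq:v2b}
E(\hat V_2)=O(\sigma^2n^{-1+2\epsilon}).
\end{equation}

\noindent\emph{Step 2: effect of deleting one unit.} For any set $S$ with $A_S$ invertible, let
\[
F(S)=\sum_{k\in S}a_k\omega_kb_kr_k^2,\qquad\textrm{with }\omega_k=nw_k(S)/N,
\]
and let $F(S)=0$ otherwise. Then $\hat V_1=\tau(N/n)F(S_n)$. We work on $\cG$, fix $j\in S_n$, and mark with a prime the quantities relative to $S_n\setminus j$. Both sets are stable, so that the $b_k$ and the $b_k'$ are bounded. For $k\ne j$, equation (\ref{eq:del}) gives $b_k'-b_k=b_kb_k'b_jh_{kj}^2$ and
\[
\omega_k'b_k'r_k'^2-\omega_kb_kr_k^2=b_kb_jh_{kj}(\omega_jr_k^2+2\omega_kr_kr_j)+O\{n^\epsilon h_{kj}^2(r_k^2+r_j^2)\}.
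\]
Put $u_k=a_kb_kr_k^2$ and $v_k=a_kb_k\omega_kr_k$. Multiplying by $a_k$ and summing over $k\ne j$, we get
\[
F(S_n\setminus j)-F(S_n)=b_j\omega_j(Hu)_j+2b_jr_j(Hv)_j+O\Big\{n^\epsilon\Big(r_j^2+\sum_{k\in S_n}h_{kj}^2r_k^2\Big)\Big\},
\]
where the terms with $k=j$ are absorbed in the remainder. We have $\|Hu\|^2\le C\|r\|_4^4$ and $\|Hv\|^2\le Cn^{2\epsilon}\|r\|^2$, because $H$ is a projection. By Jensen's inequality, $\sum_j(\sum_kh_{kj}^2r_k^2)^2\le\|r\|_4^4$. Since $\|r\|_4^4\le\|r\|_\infty^2\|r\|^2\le n^{1-2/q}\|r\|_q^4$, we obtain on $\cG$
\[
\sum_{j\in S_n}\{F(S_n\setminus j)-F(S_n)\}^2\le Cn^{1-2/q+2\epsilon}\|r\|_q^4 .
\]
By Lemma \ref{lem:mom} and $q\ge4$, $E(\ind_\cA\|r\|_q^4)=O(n^{4/q})$. The mean of the left-hand side on $\cG$ is thus $O(n^2\delta_n^2)$. \\

\noindent\emph{Step 3: proof of (\ref{eq:cons}).} Let $\tilde F=\max\{-n^2,\min(F,n^2)\}$. By Lemma \ref{lem:es} and Step 2,
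\[
V\{\tilde F(S_n)\}\le O(n^2\delta_n^2)+4n^5\Pr(\cG^c)=O(n^2\delta_n^2).
\]
On $\cG$ we have $|F|\le Cn^\epsilon\|r\|^2$, and everywhere $|F|\le C(n/N)^2\hat V_1^*$. By (\ref{eq:basic}), (\ref{eq:e4}) and Lemma \ref{lem:bad},
\[
E|F(S_n)-\tilde F(S_n)|\le n^{-2}E(\ind_\cG F^2)+E(\ind_{\cG^c}|F|)=O(n^{2\epsilon}+n^{1/2})=O(n\delta_n).
\]
Hence $E|F(S_n)-EF(S_n)|=O(n\delta_n)$, that is, $E|\hat V_1-E\hat V_1|=O(\sigma^2\delta_n)$. Since $E(\hat V_1)=\sigma^2+E(\hat V_2)$, equation (\ref{eq:v2b}) gives
\begin{equation} \label{eq:v1}
E|\hat V_1/\sigma^2-1|=O(\delta_n),
\end{equation}
and then (\ref{eq:cons}). \\

\noindent\emph{Step 4: proof of (\ref{eq:wass}).} Let $W=Z_n/\sigma$ and $W'=Z_{n-1}/\sigma$. By (\ref{eq:v2}) and (\ref{eq:v2b}), $E|W-W'|=O(n^{-1/2+\epsilon})$. For a $1$-Lipschitz function $g$, the equation $\chi'(x)-x\chi(x)=g(x)-Eg(\cN)$ has a solution such that $|\chi'|\le1$ and $\chi'$ is $2$-Lipschitz \citep[Lemma 2.4]{che:gol:sha:11}. We apply Proposition \ref{prop:id} with $\varphi=\psi=\chi[\{\hat\theta(\cdot)-\theta\}/\sigma]$:
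\[
E\{W'\chi(W')\}=\frac{\tau}{\sigma}E\sum_{k\in S_n}a_kr_k\{\chi(W)-\chi(W-\Delta_k/\sigma)\}=E\Big\{\frac{\hat V_1}{\sigma^2}\chi'(W)\Big\}+\rho .
\]
Since $|\chi(x)-\chi(x-y)-y\chi'(x)|\le\min(y^2,2|y|)$, the remainder satisfies
\[
|\rho|\le\frac{\tau}{\sigma^3}E\Big(\ind_\cG\sum_{k\in S_n}|a_kr_k|\Delta_k^2\Big)+\frac{2}{\sigma^2}E(\ind_{\cG^c}\hat V_1^*).
\]
On $\cG$ we have $|\Delta_k|\le C(N/n)n^\epsilon|r_k|$. By Lemma \ref{lem:mom} with $\nu=3$ and Lemma \ref{lem:bad}, $\rho=O(n^{-1/2+2\epsilon})$, which is $O(\delta_n)$ because $\epsilon<1/q$. Now
\[
Eg(W')-Eg(\cN)=E\{\chi'(W')-\chi'(W)\}+E\{(1-\hat V_1/\sigma^2)\chi'(W)\}-\rho .
\]
Therefore $|Eg(W)-Eg(\cN)|\le3E|W-W'|+E|\hat V_1/\sigma^2-1|+|\rho|$, and (\ref{eq:wass}) follows from (\ref{eq:v1}). \\

\noindent\emph{Step 5: proof of (\ref{eq:stud}).} Let $\xi=\delta_n^{1/2}$. Approximating the indicator of a half-line by $\xi^{-1}$-Lipschitz functions in (\ref{eq:wass}), we get $\sup_z|\Pr(W\le z)-\Pr(\cN\le z)|=O(\xi)$. By (\ref{eq:cons}), $|\hat V/\sigma^2-1|\le\xi$ outside an event of probability $O(\xi)$. Finally, replacing $z$ by $z\sqrt{1\pm\xi}$ changes $\Pr(\cN\le z)$ by $O(\xi)$, uniformly in $z$. \qed

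\section{Proof of Proposition \ref{prop:eff}} \label{app:eff}

\noindent Deleting $j$ from $S$ decreases $\|r\|^2$ by $b_jr_j^2$ and increases $\|w\|^2$ by $b_jw_j^2$. Averaging along the chain of Proposition \ref{prop:cou} gives the known relations \citep{der:war:18,rhe:byu:seo:26}
\[
E\|r\|^2=\frac{n-p}{N-p}\sum_{k\in U}e_k^2,\qquad E\|w\|^2\le\frac{N-p+1}{n-p+1}\sum_{k\in U}a_k^2 .
\]
Since $\sum_U\ell_k=p$ and $\ell_k\le Kn/N$, the Cauchy--Schwarz inequality gives $\sum_U\ell_ke_k^2=O(\sqrt{pn})=o(n)$. By (\ref{eq:pi}),
\[
E\|r-e_{S_n}\|^2=E\|e_{S_n}\|^2-E\|r\|^2\le\sum_{k\in U}\ell_ke_k^2=o(n).
\]
We also have $|\pi_k-n/N|\le\ell_k+p/N$ and $\sum_{S_n}a_kw_k=\sum_Ua_k^2$, so that
\[
E\|\omega-a_{S_n}\|^2=\frac{n^2}{N^2}E\|w\|^2-\frac{2n}{N}\sum_{k\in U}a_k^2+\sum_{k\in U}\pi_ka_k^2=O(p).
\]
On $\cG$ we have $b_k-1\le Ch_k$ and $\sum_{S_n}h_k^4\le p$. By H\"older's inequality,
\[
\Big|F(S_n)-\sum_{k\in S_n}a_k^2e_k^2\Big|\le C\left(p^{1/4}\|\omega\|_4\|r\|_4^2+\|\omega-a_{S_n}\|\,\|r\|_4^2+\|r-e_{S_n}\|\,\|e_{S_n}\|\right).
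\]
By Lemma \ref{lem:mom} and the bounds above, the mean of the right-hand side on $\cG$ is $o(n)$. By Lemma \ref{lem:bad} and (\ref{eq:e4}), the mean of the left-hand side on $\cG^c$ is $o(n)$. Hence
\[
EF(S_n)=\sum_{k\in U}\pi_ka_k^2e_k^2+o(n)=\frac nN\sum_{k\in U}a_k^2e_k^2+o(n).
\]
We conclude from $\sigma^2=\tau(N/n)EF(S_n)-E(\hat V_2)$, together with (\ref{eq:v2b}), (H3) and $\tau\sim(N-n)/n$. \qed

\section{Proof of Theorem \ref{theo:stab}}

\noindent\emph{Part (a).} Let $c_n=1/(100\log n)$. Since $p=\sum_U\ell_k\le c_nn$, we have $s-p\ge0.9s$ for all $s\ge n-1$ when $n$ is large. Step 2 of Algorithm \ref{algo} can be run by reading an independent random permutation of $U$, and skipping the units of $S_p$. Then $S_s$ contains the first $s-p$ units of the permutation, which form an $SI(s-p;U)$ sample.

We use the matrix Chernoff bound for sampling without replacement \citep[Theorem 2.2]{tro:11}. Consider a sum of matrices drawn without replacement from a family of positive semidefinite $p\times p$ matrices of norm at most $B$. If its mean is $\mu I$, its least eigenvalue exceeds $\mu/2$ with probability at least $1-pe^{-\mu/(8B)}$. For the matrices $A_U^{-1/2}x_kx_k^\top A_U^{-1/2}$, we have $B=c_nn/N$ and $\mu\ge0.9s/N$. Hence
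\[
A_{S_s}\succeq0.45\,(s/N)\,A_U
\]
outside an event of probability at most $pn^{-11s/n}$. These bounds add up to $O(n^{-9})$ over $s\ge n-1$. Outside this event, $x_k^\top A_{S_s}^{-1}x_k\le3c_nn/s\le1/2$ for all $k\in U$. It follows that $\Lambda(S_s)\le6c_nn/s$, and (H1) holds with $K=1$. \\

\noindent\emph{Part (b).} Here probabilities refer to the $z_k$'s, and $n$ is large. Let $\gamma'=(1+\gamma)/2$, so that $p\le\gamma's$ for all $s\ge n-2$. For a set $D$ of size $s$, let $\mathbf{Z}_D$ be the matrix with rows $z_k^\top$, $k\in D$, and let
\[
\mu(D)=\min\Big\{\sum_{k\in D}(c+v^\top z_k)^2:\ c\in\mathbb{R},\ \|v\|=1\Big\}.
\]
This is the least eigenvalue of the centered Gram matrix of the $z_k$, $k\in D$. By block inversion of $A_D$,
\begin{equation} \label{eq:block}
x_k^\top A_D^{-1}x_k\le\frac1s+\frac{4\max_{l\in U}\|z_l\|^2}{\mu(D)}\qquad(k\in U).
\end{equation}
We use the following bound \citep[Theorem 4.6.1]{ver:18}: for some $C=C(L)$ and all $u\ge0$, the operator norm of $\mathbf{Z}_D$ is at most $C(\sqrt s+\sqrt p+u)$ with probability at least $1-2e^{-u^2}$.

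We first show, by a standard net argument, that for any $\alpha>0$ there is $\eta>0$ such that
\begin{equation} \label{eq:small}
\Pr\{\mu(D)\le\eta^2s\}\le e^{-\alpha s}\qquad\textrm{for any fixed $D$ of size }s\ge n-2 .
\end{equation}
Choose $R\ge1$ such that $\|\mathbf{Z}_D\|\le R\sqrt s$ with probability at least $1-e^{-\alpha s}/2$. On this event, the minimizing $c$ lies in $[-R,R]$. For $\eta\le1$, take an $(\eta/R)$-net of the unit sphere and an $\eta$-net of $[-R,R]$. They form at most $(3R/\eta)^p$ pairs $(v,c)$. If $\mu(D)\le\eta^2s$, one of these pairs satisfies $\|c\ind+\mathbf{Z}_Dv\|\le3\eta\sqrt s$. For a fixed pair, this vector has independent components with densities at most $L$. The probability that it falls in this ball is thus at most $(3\eta L\sqrt{2\pi e})^s\le(13L\eta)^s$. The union bound gives $(39RL\eta^{1-\gamma'})^s$, which is at most $e^{-\alpha s}/2$ for small $\eta$. This proves (\ref{eq:small}).

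We now apply the norm bound to each single row, with $u^2=(L+1)n$, and (\ref{eq:small}) to $D=U$ with $\alpha=1$. In view of (\ref{eq:block}), there are a constant $C_0$ and an event $\mathcal{E}$ of probability at least $1-3e^{-n}$ on which $\max_l\|z_l\|^2\le C_0n$ and $N\ell^*\le C_0n$, where $\ell^*=\max_k\ell_k$.

Next we compare the design with simple random sampling. For $S$ of size $s$, the inequality of arithmetic and geometric means gives $\det(A_U^{-1}A_S)\le(s\ell^*/p)^p$. Also $s(s-1)\cdots(s-p+1)\ge(s/e)^p$. Hence, on $\mathcal{E}$,
\begin{equation} \label{eq:lr}
\binom Ns P_s(S)=\det(A_U^{-1}A_S)\prod_{i=0}^{p-1}\frac{N-i}{s-i}\le\Big(\frac{eN\ell^*}{p}\Big)^p\le e^{N\ell^*}\le e^{C_0n}.
\end{equation}
Take $\eta$ as in (\ref{eq:small}) for $\alpha=C_0+3$. By (\ref{eq:block}), there is a constant $K$ such that, on $\mathcal{E}$, a set $S$ of size $s\ge n-1$ is stable whenever $\mu(S\setminus k)>\eta^2(s-1)$ for all $k\in S$. By (\ref{eq:small}) and (\ref{eq:lr}),
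\[
E(\ind_{\mathcal{E}}\zeta_n)\le\sum_{s\ge n-1}e^{C_0n}\,s\,e^{-\alpha(s-1)}\le e^{-2n}.
\]
Thus $\Pr(\zeta_n>e^{-n})\le4e^{-n}$, and the Borel--Cantelli lemma completes the proof. \qed

\section{Proofs of Proposition \ref{prop:si} and of Theorem \ref{theo:poi}}

\begin{proof}[Proof of Proposition \ref{prop:si}]
We have $d=2n/p\ge300\log n$ and $\ell_k\le4/(3d)$, so that (\ref{eq:lev}) holds. The residuals $e_k=u_k^{-1/2}-(2/3)u_k^{1/2}$ take two nonzero values, so that (H2) and (H3) hold.

Under $SI(n;U)$, let $n_j$ be the sample size in class $j$, and $\bar u_j$ the sample mean of $u$ in this class. By Hoeffding's inequality, all the $n_j$ lie in $[d/4,3d/4]$ with probability at least $1-2pe^{-d/8}\to1$. We condition on such sizes. Then
\[
\hat\theta(S)-\theta=\frac{3d}{2}\sum_{j=1}^p\Big(\frac1{\bar u_j}-\frac23\Big).
\]
The $\bar u_j$ are independent, with mean $3/2$ and variance between $1/(12d)$ and $3/(2d)$. On $[1,2]$, the function $1/u$ is $1$-Lipschitz and its second derivative is at least $1/4$. The conditional mean of $\hat\theta(S)-\theta$ is therefore at least $p/64$, and its conditional variance is at most $4N$. We conclude by Chebyshev's inequality.
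\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:poi}]
We have $\sum_Ux_ky_k=0$, so that $\theta=0$ and $e_k=y_k$. The matrix $A_U$ is block diagonal, with one block $dI+(d/J)\ind\ind^\top$ per group. The leverages are $\{1-1/(2J)\}/d$ in the blocks and $1/(2Jd)$ in the cores, hence at most $1/d=2p/N$. As $p=8^d$ and $n=(d+1/2)p$, we have $p\log n/n\to3\log2<5/2$. \\

\noindent\emph{The estimator.} Consider a group $g$, with $n_0$ sampled units in the core and $n_j$ in block $j$. Its coefficients minimize $\sum_jn_j(\beta_j+1)^2+n_0(\bar\beta-1)^2$, where $\bar\beta$ is their average, and its contribution to $\hat\theta$ is $(N/G)\bar\beta$. Let
\[
u_g=\frac{n_0}{J^2}\sum_{j=1}^J\frac{1}{\max(n_j,1)},\qquad\phi_g=\frac{u_g-1}{u_g+1}\in[-1,1],
\]
and let $I_g$ be the indicator that some block of the group contains no sampled unit. If $I_g=0$, the normal equations $n_j(\beta_j+1)=(n_0/J)(1-\bar\beta)$ give $\bar\beta=\phi_g$. If $I_g=1$, the invertibility of $A_{S_n}$ implies that exactly one block is empty and that $n_0>0$, and then $\bar\beta=1$. Therefore
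\begin{equation} \label{eq:dec}
\frac GN\,\hat\theta=\sum_{g=1}^G\phi_g+\sum_{g=1}^GI_g(1-\phi_g).
\end{equation}

\noindent\emph{The number of empty blocks.} The set $S_p$ contains $J$ units of each group, independently across groups. It may take one unit in each block, with a total determinant weight $d^J$. Otherwise it takes one unit in the core and one in each block but one, with a total weight $Jd\cdot Jd^{J-1}\cdot J^{-2}=d^J$. Each case thus has probability $1/2$. We have $I_g=1$ if and only if the second case occurs and the completion misses the $d$ units of the omitted block. The completion is a simple random sample of $(N-p)/2$ units among $N-p$. For fixed $i$, the $i$-th factorial moment of $Q=\sum_gI_g$ is therefore
\[
G(G-1)\cdots(G-i+1)\,2^{-i}\prod_{l=0}^{id-1}\frac{(N-p)/2-l}{N-p-l}\longrightarrow2^{-i},
\]
since $G=2^d$ and $d^2=o(N)$. Hence $Q\to\mathcal{P}$ in distribution, $E(Q)\to1/2$, and $E(I_g)\le1/(2G)$. \\

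\noindent\emph{The remaining terms.} Deleting a sampled unit affects its own group only. It changes $u_g$ by at most $d/J$, and $\phi_g$ by at most $2d/J$. By Lemma \ref{lem:es},
\[
V(\phi_g)\le\frac{8d^3}{J},\qquad V\Big(\sum_g\phi_g\Big)\le\frac{8d^3G}{J}\to0 .
\]
Let $\bar\phi=E(\phi_g)$, which does not depend on $g$. By the Cauchy--Schwarz inequality,
\[
E\sum_gI_g|\phi_g-\bar\phi|\le(4d^3G/J)^{1/2}\to0 .
\]
By (\ref{eq:dec}), $(G/N)\hat\theta-G\bar\phi-(1-\bar\phi)Q\to0$ in $L^1$. Since $E(\hat\theta)=0$, taking expectations gives $G\bar\phi+(1-\bar\phi)E(Q)\to0$. As $|\bar\phi|\le1$, this forces $\bar\phi\to0$, and then $G\bar\phi\to-1/2$. The result follows.
\end{proof}

\end{document}
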